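# Characterization of finite-parameter count models closed under addition and binomial subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puig and Valero proved that a count model closed under addition and under binomial subsampling consists of $r$th-order Hermite distributions, provided that it is continuously parameterized by its first $r$ factorial cumulants. We solve the problem without moment assumptions and for any regular parameterization, for instance a continuous and identifiable one on a $\sigma$-compact domain. The maximal $r$-parameter models with both properties correspond one-to-one to the multisets of $r$ complex exponents that satisfy an explicit condition. Under finite moments of all orders, the Hermite model is the only maximal one if and only if $r\le 2$. For path-connected models with a parameterization of the kind just mentioned, two subsampling rates with incommensurable logarithms already force the same form of generating function. We also obtain count distributions that are discrete stable in the broad sense with any non-integer index greater than 2.

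*Keywords:* closed under addition; discrete stable distribution; factorial cumulant; Hermite distribution; independent $p$-thinning

## 1. Introduction

Counts are often pooled over independent sources, and often only a random fraction of the items is recorded. It is therefore useful to know which statistical models are preserved by both operations. Closure under addition was studied by Teicher [16], and closure under binomial subsampling by Wiuf and Stumpf [18]. Puig and Valero [14] combined the two properties. Their Theorem 1 concerns models parameterized by the factorial cumulants $\kappa_{(1)},\ldots,\kappa_{(r)}$, with a probability generating function (pgf) that is continuous in them. It shows that the two properties force

$$\Phi(t)=\exp\Big\{\sum_{j=1}^r \frac{\kappa_{(j)}}{j!}(t-1)^j\Big\},\tag{1}$$

which is the pgf of the $r$th-order Hermite distribution of Milne and Westcott [12].

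The choice of parameters is a real restriction. It requires $r$ moments, and it prescribes how both operations act on the parameter space. It excludes the discrete stable distributions of Steutel and van Harn [15], and the two-parameter families of Aldridge [1] and Townes [17], although these have both properties. Logarithms of generating functions lying in a finite-dimensional space of analytic germs also appear, for a different problem, in Boguslavskaya [4]. We know of no classification that leaves the parameterization free.

In this paper we give such a classification, for parameterizations that are regular in any of the three senses of Definition 2. Propositions 1 and 2 in Section 2 show that the logarithms of the pgfs are linear combinations of at most $r$ fixed functions $(1-t)^\lambda\log^k(1-t)$. Three examples illustrate the assumptions.

Not every choice of exponents $\lambda$ is compatible with non-negative probabilities. The main result, Theorem 1 in Section 3, determines exactly which choices occur, and thereby all the maximal models. Theorem 2 needs only two subsampling rates when the model is path-connected and continuously and identifiably parameterized. Corollary 1 recovers (1) without the continuity assumption. Section 3.1 describes the resulting families. Among them are infinitely many three-parameter models with all moments finite, and broadly stable distributions that are missing from the classifications stated in [1] and [17].

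## 2. Count data models with finitely many parameters

A *model* is a set $\mathcal F$ of distributions on $\{0,1,2,\ldots\}$ containing at least one distribution other than the point mass at 0. For $p\in(0,1]$, the $p$-thinning $X_p$ of a count variable $X$ is binomial with parameters $X$ and $p$, conditionally on $X$.

**Definition 1.** *A model is closed under addition if it contains the convolution of any two of its members. It is closed under $p$-thinning if it contains the $p$-thinning of each member, and closed under binomial subsampling if this holds for all $p\in(0,1]$. It is called closed if it is closed under both addition and binomial subsampling.*

We work with the *log-pgf*

$$L_X(u)=\log\Phi_X(1-u),\qquad 0<u<1.$$

This function is real analytic, tends to 0 as $u\to0$, and determines the distribution. Write $(T_pf)(u)=f(pu)$. For independent $X$ and $Y$,

$$L_{X+Y}=L_X+L_Y,\qquad L_{X_p}=T_pL_X.\tag{2}$$

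We identify a model with the set of its log-pgfs, and denote their real linear span by $V(\mathcal F)$. Sets of functions carry the topology of pointwise convergence. On log-pgfs this is the topology of weak convergence of distributions, which is separable and metrizable.

**Definition 2.** *A model $\mathcal F$ has at most $r$ parameters if at least one of the following holds.*

- (P1) *$\mathcal F$ is contained in a family with pgfs $\Phi(t;\theta)$, $\theta\in\Theta$, where $\Theta\subset\mathbb R^r$ is $\sigma$-compact, $\Phi(t;\cdot)$ is continuous for each $t\in(0,1)$, and different values of $\theta$ give different distributions.*
- (P2) *$\mathcal F$ is contained in a family with pgfs $\Phi(t;\theta)$, $\theta\in\Theta\subset\mathbb R^r$, where $\Phi(t;\cdot)$ is locally Lipschitz for each $t\in(0,1)$.*
- (P3) *The members of $\mathcal F$ are distinguished by the values of $r$ real functionals. Each functional is either weakly continuous on $\mathcal F$, or is an ordinary or factorial moment or cumulant whose order is that of a moment finite throughout $\mathcal F$.*

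*If $r$ is the least such number, $\mathcal F$ is called an $r$-parameter model.*

Open sets, closed sets and intersections of an open with a closed set are all $\sigma$-compact. Nothing is assumed about how the parameters change under the two operations. The first result shows that the number of parameters nevertheless bounds the linear dimension.

**Proposition 1.** *Let $\mathcal F$ be a closed model with at most $r$ parameters. Then $\dim V(\mathcal F)\le r$, and $\mathcal F$ has non-empty interior in $V(\mathcal F)$.*

**Proof.** Suppose that $V=V(\mathcal F)$ contains $n$ linearly independent functions. Then there are points $u_1,\ldots,u_n\in(0,1)$ such that $\pi f=(f(u_1),\ldots,f(u_n))$ maps $V$ onto $\mathbb R^n$. For $L\in\mathcal F$ consider the smooth curve $c_L(p)=\pi T_pL$, $0<p\le1$, which tends to 0 as $p\to0$.

The vectors $c_L'(p)$, with $L\in\mathcal F$ and $0<p<1$, span $\mathbb R^n$. Indeed, if $w$ is orthogonal to all of them, each function $w\cdot c_L$ is constant and hence zero. Then $w\cdot\pi L=0$ for all $L\in\mathcal F$, so $w=0$.

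Choose $L_i$ and $p_i$ such that $c_{L_1}'(p_1),\ldots,c_{L_n}'(p_n)$ form a basis, and put

$$G(q)=\sum_{i=1}^nT_{q_i}L_i,\qquad q\in(0,1)^n.$$

By (2), $G$ is a continuous map into $\mathcal F$. By the inverse function theorem, there is an open ball $B$ on which $\pi G$ is injective and has an open image. We show that $n\le r$ in each case of Definition 2.

Under (P1), write $\Theta=\bigcup_jK_j$ with $K_j$ compact. The parameterization maps $K_j$ homeomorphically onto a compact set $C_j$ of log-pgfs. The sets $B\cap G^{-1}(C_j)$ are closed in $B$ and cover it. By Baire's theorem one of them contains an open ball. This ball is mapped continuously and injectively into $K_j\subset\mathbb R^r$, so $n\le r$ by invariance of domain.

Under (P2), the open set $\pi G(B)$ lies in a locally Lipschitz image of $\Theta$. Such an image has Hausdorff dimension at most $r$, so $n\le r$.

Under (P3), each functional is continuous in $q$ along $G$. For moments and cumulants this holds because the $j$th factorial cumulant of $G(q)$ is $\sum_iq_i^j\kappa_{(j)}(L_i)$. We obtain a continuous injection of $B$ into $\mathbb R^r$, and again $n\le r$.

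Thus $\dim V\le r$. For $n=\dim V$ the map $\pi$ is an isomorphism, so $G(B)\subset\mathcal F$ is open in $V$. □

We next describe the spaces that can arise.

**Definition 3.** *A spectrum is a non-empty finite multiset $\Lambda$ of complex numbers with positive real parts, whose multiplicities satisfy $m(\bar\lambda)=m(\lambda)$. We put $m(\lambda)=0$ for $\lambda\notin\Lambda$, and $|\Lambda|=\sum_\lambda m(\lambda)$. The space $V_\Lambda$ consists of the real-valued functions on $(0,1)$ that are complex linear combinations of the functions $u^\lambda(\log u)^k$, $0\le k<m(\lambda)$.*

The space $V_\Lambda$ has dimension $|\Lambda|$ and is invariant under every $T_p$. It determines $\Lambda$, which is the multiset of eigenvalues of $D=u\,d/du$ on it. Its elements extend analytically to $\mathbb C\setminus(-\infty,0]$. In the variable $\log u$, the next proposition is a form of the classical description of finite-dimensional translation invariant spaces (see Anselone and Korevaar [2]).

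**Proposition 2.** *Let $V\neq\{0\}$ be a finite-dimensional space of real analytic functions on $(0,1)$ that tend to 0 at 0. Suppose that $V$ is invariant under $T_p$ and $T_q$, where $p,q\in(0,1)$ and $\log p/\log q$ is irrational. Then $V=V_\Lambda$ for a spectrum $\Lambda$.*

**Proof.** By analyticity, $T_p$ and $T_q$ are injective on $V$, and hence bijective. Writing $f=T_p^kf_k$ with $f_k\in V$ extends any $f\in V$ analytically to $(0,p^{-k})$. We may therefore regard $V$ as a space of analytic functions on $(0,\infty)$.

This space is invariant under $T_s$ for $s$ in the dense set $\{p^iq^j:i,j\in\mathbb Z\}$. A finite-dimensional space is closed under pointwise limits. Hence $V$ is invariant under all $T_s$, $s>0$, and under $D=\lim_{s\to1}(T_s-T_1)/(s-1)$.

Let $\chi$ be the characteristic polynomial of $D$ on $V$, and let $\Lambda$ be the multiset of its roots. Every $f\in V$ solves $\chi(D)f=0$. In the variable $\log u$ this equation has constant real coefficients and order $\dim V$, so $V$ is its whole real solution space. Since the real and imaginary parts of $u^\lambda$ tend to 0 at 0, each root has positive real part. Thus $V=V_\Lambda$. □

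For path-connected models satisfying (P1), the dimension bound does not need subsampling at all. This extends the linearization in Proposition 3 of Puig and Valero [14] to parameters that need not be additive. The idea of adding curves is related to the work of Banakh, Jabłońska and Jabłoński [3] on sums of continua in $\mathbb R^n$.

We use two facts about separable metric spaces (Hurewicz and Wallman [9], Theorems III.2 and VI.1). First, a countable union of closed subsets of topological dimension at most $r$ has dimension at most $r$. Second, a bounded continuous map from a space of dimension less than $n$ into $\mathbb R^n$ can be uniformly approximated by continuous maps that omit a given point.

**Proposition 3.** *Let $\mathcal F$ be a path-connected model that satisfies* (P1) *and is closed under addition. Then $\dim V(\mathcal F)\le r$.*

**Proof.** Suppose that $L_1,\ldots,L_n\in\mathcal F$ are linearly independent, with $n>r$. Taking linear combinations of point evaluations, we find a continuous linear map $\pi$ that sends them to the standard basis of $\mathbb R^n$.

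Let $\gamma_i:[0,1]\to\mathcal F$ be a path from $L_i$ to $2L_i$. The rule $\gamma_i(s+1)=\gamma_i(s)+L_i$ extends it to a continuous map from $[0,\infty)$ into $\mathcal F$. Put $H(s)=\sum_i\gamma_i(s_i)\in\mathcal F$. The function $\pi H(s)-s$ is continuous and periodic in each coordinate, so its maximum norm is bounded by a constant $M$.

Let $I=[0,2M+2]^n$, with centre $z$. The compact set $H(I)$ is covered by the sets $C_j$ from the proof of Proposition 1, so its dimension is at most $r$. Hence there is a continuous map $\varphi:H(I)\to\mathbb R^n\setminus\{z\}$ within distance 1 of $\pi$. The map $s\mapsto z+s-\varphi(H(s))$ sends $I$ into itself and has no fixed point. This contradicts Brouwer's theorem. □

The following examples show the role of the assumptions.

**Example 1.** For fixed $\alpha\in(0,1)$, the discrete stable distributions of Steutel and van Harn [15] have log-pgfs $-\theta u^\alpha$, $\theta\ge0$. They form a closed one-parameter model with spectrum $\{\alpha\}$. The mean is infinite for $\theta>0$, so the theorem of Puig and Valero does not apply.

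**Example 2.** Continuity alone does not give a meaningful number of parameters. The finite sums of independent Bernoulli variables form a closed model. Its span is infinite-dimensional, since it contains all the functions $\log(1-pu)$. Concatenating space-filling loops in the cubes $[0,1]^k$, $k\geq 1$, based at the origin, parameterizes this model continuously by $[0,\infty)$. Thus identifiability cannot be omitted from (P1).

Nor can $\sigma$-compactness be omitted. The set of all count distributions is a Polish space, and is therefore a continuous injective image of a set of irrational numbers (Kechris [10], Theorem 7.9).

**Example 3.** One subsampling rate is not enough in Proposition 2. Fix $p,\alpha\in(0,1)$ and consider

$$L(u)=\sum_{k\in\mathbb Z}p^{-\alpha k}\big(e^{-p^ku}-1\big).$$

This is the log-pgf of a compound Poisson distribution, of the semi-stable type studied by Bouzar [5]. Since $T_pL=p^\alpha L$, the model $\{\theta L:\theta>0\}$ is closed under addition and under $p$-thinning.

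Let $\tau=2\pi/\log(1/p)$. The function $u^{-\alpha}L(u)$ is periodic in $\log u$, and its Fourier coefficients are proportional to

$$\int_p^1u^{-\alpha-ij\tau}L(u)\,\frac{du}{u}=\int_0^\infty v^{-\alpha-ij\tau}(e^{-v}-1)\,\frac{dv}{v}=\Gamma(-\alpha-ij\tau)\ne0,\qquad j\in\mathbb Z.$$

An equation $\chi(D)L=0$ would force the polynomial $\chi$ to vanish at every $\alpha+ij\tau$. Hence $L$ belongs to no $V_\Lambda$.

## 3. Characterization

It remains to decide which spaces $V_\Lambda$ are spanned by log-pgfs. Let $\mathbb N=\{1,2,\ldots\}$. Among the functions in Definition 3, only the powers $u^j$ with $j\in\mathbb N$ are analytic at 0. We count the others by

$$m^*(\lambda)=\begin{cases}m(\lambda),&\lambda\notin\mathbb N,\\ \max\{m(\lambda)-1,0\},&\lambda\in\mathbb N.\end{cases}$$

We call $\Lambda$ *polynomial* if $m^*$ vanishes identically, that is, if $\Lambda$ is a set of distinct positive integers. Otherwise its *index* is

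$$\alpha=\min\{\operatorname{Re}\lambda:m^*(\lambda)>0\}.$$

**Definition 4.** *A spectrum $\Lambda$ is admissible if it is of one of the following two types.*

- (A) *$\Lambda$ is polynomial, $1\in\Lambda$, and its largest element $d$ satisfies $d=1$ or $d-1\in\Lambda$.*
- (B) *$\Lambda$ is not polynomial, its index satisfies $m^*(\alpha)\ge m^*(\lambda)$ for every $\lambda$ with $\operatorname{Re}\lambda=\alpha$, and $1\in\Lambda$ if $\alpha>1$.*

In type (B) we have $m^*(\alpha)\ge1$. In particular $\alpha\in\Lambda$, and so $1\in\Lambda$ whenever $\alpha\ge1$.

We need three lemmas on Taylor coefficients. Write $[t^n]$ for the coefficient of $t^n$, and define

$$e_{\lambda,k}(u)=\begin{cases}(-1)^k\,\Gamma(-\lambda)\,u^\lambda(\log u)^k,&\lambda\notin\mathbb N,\\[4pt] \dfrac{(-1)^{\lambda+k+1}}{(k+1)\,\lambda!}\,u^\lambda(\log u)^{k+1},&\lambda\in\mathbb N.\end{cases}$$

Every $f\in V_\Lambda$ has a unique representation

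$$f=P+S,\qquad S=\sum_\lambda\sum_{k<m^*(\lambda)}c_{\lambda,k}\,e_{\lambda,k},\tag{3}$$

where $P$ is a real combination of the powers $u^j$ with $j\in\Lambda\cap\mathbb N$, and $c_{\bar\lambda,k}=\overline{c_{\lambda,k}}$. Coefficients that do not appear in (3) are taken to be zero.

For non-polynomial $\Lambda$, let $\ell+1$ be the largest value of $m^*$ on the line $\operatorname{Re}\lambda=\alpha$, and put

$$Q_f(x)=\sum_{\operatorname{Re}\lambda=\alpha}c_{\lambda,\ell}\,e^{-ix\operatorname{Im}\lambda}.$$

The function $Q_f$ is real, and the linear map $f\mapsto Q_f$ is not identically zero on $V_\Lambda$.

The first lemma uses the transfer theorem of Flajolet and Odlyzko [7] in the following form. If $R$ is analytic in $\mathbb C\setminus[1,\infty)$ and $R(t)=O(|1-t|^\beta)$ as $t\to1$ in that domain, then $[t^n]R=O(n^{-\beta-1})$. The second assertion of the lemma is in the spirit of the theorems of Pringsheim and Landau on series with non-negative coefficients.

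**Lemma 1.** *Let $\Lambda$ be non-polynomial and let $f\in V_\Lambda$. Both $[t^n]f(1-t)$ and $[t^n]\exp f(1-t)$ have the form*

$$n^{-\alpha-1}(\log n)^\ell\,\{Q_f(\log n)+o(1)\},\qquad n\to\infty.\tag{4}$$

*If $f=L_X$ for a count variable $X$ and $Q_f\not\equiv0$, then $c_{\alpha,\ell}>0$ and $\mathrm E(X^{\alpha+1})=\infty$.*

**Proof.** We have

$$[t^n](1-t)^\lambda=\frac{\Gamma(n-\lambda)}{\Gamma(-\lambda)\,n!}=n^{-\lambda-1}w_n(\lambda).$$

By Stirling's formula, the entire functions $w_n$ converge locally uniformly to $w(\lambda)=1/\Gamma(-\lambda)$, and so their derivatives converge too. For $j\in\mathbb N$ we have $w_n(j)=0$ when $n>j$, and $w'(j)=(-1)^{j+1}j!$. Differentiate $k$ times in $\lambda$, or $k+1$ times if $\lambda\in\mathbb N$. This gives

$$[t^n]e_{\lambda,k}(1-t)=n^{-\lambda-1}(\log n)^k(1+o(1)),$$

which proves (4) for $f(1-t)$.

Next, write

$$e^f=e^P+S+R,\qquad R=(e^P-1)S+e^P(e^S-1-S).$$

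As $u\to0$ with $|\arg u|<\pi$, we have $P=O(|u|)$ and $S=O(|u|^{\alpha-\varepsilon})$ for every $\varepsilon>0$. Hence $R=O(|u|^\beta)$ for some $\beta>\alpha$, and $[t^n]R(1-t)=o(n^{-\alpha-1})$. The coefficients of the entire function $e^{P(1-t)}$ satisfy the same bound. This proves (4) for $\exp f(1-t)$.

Now let $f=L_X$ and $Q=Q_f\not\equiv0$. The numbers $[t^n]\exp f(1-t)$ are probabilities, so $\liminf_n Q(\log n)\ge0$. Since $Q$ is uniformly continuous and $\log(n+1)-\log n\to0$, it follows that $|Q(x)|-Q(x)\to0$ as $x\to\infty$. Consequently,

$$c_{\alpha,\ell}=\lim_{y\to\infty}\frac1y\int_0^yQ=\lim_{y\to\infty}\frac1y\int_0^y|Q|\ \ge\ \frac1{\sup|Q|}\lim_{y\to\infty}\frac1y\int_0^yQ^2=\frac{\sum_{\operatorname{Re}\lambda=\alpha}|c_{\lambda,\ell}|^2}{\sup|Q|}>0.$$

In particular $\limsup_nQ(\log n)>0$. By (4), $n^{\alpha+1}\mathrm P(X=n)$ does not tend to 0, so the moment of order $\alpha+1$ is infinite. □

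The second lemma is a special case of known results on exponentials of polynomials (Lévy [11]; Hayman [8]). We include the saddle-point argument.

**Lemma 2.** *Let $h(t)=\sum_{j=0}^da_jt^j$ be a real polynomial with $d\ge2$, $a_d>0$ and $a_{d-1}>0$. Then $[t^n]e^{h(t)}>0$ for all large $n$.*

**Proof.** For large $n$ choose $\rho>0$ with $\rho h'(\rho)=n$, so that $\rho\to\infty$. By Cauchy's formula, the coefficient is a positive multiple of the real number $\int_{-\pi}^{\pi}e^{E(x)}dx$, where

$$E(x)=\sum_{j=1}^da_j\rho^j(e^{ijx}-1-ijx),\qquad -\operatorname{Re}E(x)=\sum_{j=1}^da_j\rho^j(1-\cos jx).$$

There is $c>0$ such that, for large $\rho$, the last sum is at least $c\rho^dx^2$ on $|x|\le\pi/d$, and at least $c\rho^{d-1}$ on $\pi/d\le|x|\le\pi$. The first bound comes from the term $j=d$, the other terms being $O(\rho^{d-1}x^2)$. The second holds because $a_d(1-\cos dx)+a_{d-1}(1-\cos(d-1)x)$ has no zero in that range, and the remaining terms are $O(\rho^{d-2})$.

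For fixed $y$ we have $E(y\rho^{-d/2})\to-a_dd^2y^2/2$. By dominated convergence, $\rho^{d/2}\int_{-\pi}^\pi e^{E(x)}dx$ tends to a positive Gaussian integral. □

The third lemma removes finitely many negative coefficients by adding a large Poisson component. Its proof adapts the argument of Pólya [13] for positive polynomials.

**Lemma 3.** *Let $g(t)=\sum_ng_nt^n$ be a real power series with $g_n>0$ for all large $n$. Suppose that $\sum_ng_nx^n\in(0,\infty]$ for every $x\ge0$. Then, for all sufficiently large $A$, every coefficient of $e^{At}g(t)$ is positive.*

**Proof.** Let $g_n>0$ for $n\ge N_0$, and put $s_N(x)=\sum_{n\le N}g_nx^n$. For $N\ge N_0$ these polynomials increase with $N$ on $[0,\infty)$, and $s_{N_0}$ is positive on some interval $[M,\infty)$. The relatively open sets $\{x\in[0,M]:s_N(x)>0\}$ increase and cover $[0,M]$. By compactness, some $s_N$ with $N\ge N_0$ is positive on all of $[0,\infty)$. As $g_N>0$, we have $s_N(x)\ge c(1+x)^N$ there, with $c>0$.

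For $A\ge1$ and $x=n/A$,

$$\frac{n!}{A^n}[t^n]\,e^{At}s_N(t)=\sum_{k=0}^Ng_k\,x\Big(x-\frac1A\Big)\cdots\Big(x-\frac{k-1}A\Big).$$

The right-hand side differs from $s_N(x)$ by at most $CA^{-1}(1+x)^N$, where $C$ does not depend on $n$ or $A$. It is therefore positive for all $n$ when $A>C/c$. Finally, $e^{At}(g(t)-s_N(t))$ has non-negative coefficients. □

**Proposition 4.** *The space $V_\Lambda$ is spanned by log-pgfs if and only if $\Lambda$ is admissible.*

**Proof.** *Necessity.* Suppose that $\Lambda$ is polynomial or has index $\alpha>1$, and that $1\notin\Lambda$. Then all exponents have real part greater than 1, so every log-pgf in $V_\Lambda$ is $o(u)$ at 0. The corresponding distributions have mean zero, and their log-pgfs cannot span $V_\Lambda$. Hence $1\in\Lambda$ in these cases.

If $\Lambda$ is not polynomial, some log-pgf $f\in V_\Lambda$ has $Q_f\not\equiv0$. Lemma 1 gives $c_{\alpha,\ell}\ne0$. Thus $m^*(\alpha)=\ell+1$, and (B) holds.

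If $\Lambda$ is polynomial with largest element $d\ge2$, there is a pgf $e^{h(t)}$ with $h(t)=\sum_{j\in\Lambda}c_j(t-1)^j$ and $c_d\ne0$. This function is entire and has non-negative coefficients. Therefore $h(\rho)\ge0$ for $\rho\ge1$, which gives $c_d>0$. Also $\operatorname{Re}h(z)\le h(|z|)$ for every complex $z$. If $d-1\notin\Lambda$, the coefficient of $t^{d-1}$ in $h$ is $-dc_d$, and

$$h(\rho)-\operatorname{Re}h(\rho e^{2\pi i/d})=-dc_d\Big(1-\cos\frac{2\pi}d\Big)\rho^{d-1}+O(\rho^{d-2}).$$

This is negative for large $\rho$, a contradiction. So (A) holds.

*Sufficiency.* The spectrum $\{1\}$ gives the Poisson distributions. In the other cases we find a log-pgf $b\in V_\Lambda$ and a non-empty open set $U\subset V_\Lambda$ such that

$$\text{for each }f\in U,\quad f+Ab\ \text{ is a log-pgf for all large }A.\tag{5}$$

The span of the log-pgfs then contains $U$, and hence equals $V_\Lambda$. Since elements of $V_\Lambda$ tend to 0 at 0, the total mass is automatically 1. Only the signs of the coefficients have to be checked.

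In type (A) with $d\ge2$, write $f(1-t)=\sum_{j\in\Lambda}c_j(t-1)^j$. Take $b=-u$ and

$$U=\{f:c_d>0,\ c_{d-1}>dc_d\}.$$

Lemma 2 applies to $h(t)=f(1-t)$. Lemma 3 then applies to the entire function $e^h$, and (5) follows.

In type (B), take

$$U=\Big\{f:\ c_{\alpha,\ell}>\sum_{\operatorname{Re}\lambda=\alpha,\ \lambda\ne\alpha}|c_{\lambda,\ell}|\Big\}.$$

This set is non-empty because $m^*(\alpha)=\ell+1$. For $f\in U$ we have $\inf Q_f>0$. By Lemma 1, the coefficients of both $f(1-t)$ and $\exp f(1-t)$ are eventually positive.

If $\alpha<1$, take $b=-u^\alpha$. All non-constant coefficients of $b(1-t)$ are positive. For large $A$ the same is true of $(f+Ab)(1-t)$, and taking exponentials gives (5).

If $\alpha\ge1$, take $b=-u$, and let $g_n=[t^n]\exp f(1-t)$. The sum $\sum_ng_nx^n$ equals $\exp f(1-x)>0$ for $0\le x<1$. It equals 1 for $x=1$, by (4) and Abel's theorem. It equals $\infty$ for $x>1$, by (4). Lemma 3 gives (5). □

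We can now state the main result. For a spectrum $\Lambda$, let $\mathcal F_\Lambda$ be the set of all count distributions whose pgf has the form

$$\Phi(t)=\exp\Big\{\sum_{\lambda}\sum_{k<m(\lambda)}\theta_{\lambda,k}\,(1-t)^\lambda\log^k(1-t)\Big\},\qquad\theta_{\bar\lambda,k}=\overline{\theta_{\lambda,k}}.\tag{6}$$

A closed $r$-parameter model is *maximal* if no other closed $r$-parameter model contains it. This plays the role of the convention in [14] that the parameter domain is as wide as possible.

**Theorem 1.**

(i) *Let $\mathcal F$ be an $r$-parameter count model, in the sense of Definition 2, that is closed under addition and under binomial subsampling. Then there is a unique admissible spectrum $\Lambda$ with $|\Lambda|=r$ and $\mathcal F\subset\mathcal F_\Lambda$. Moreover, $\mathcal F$ has non-empty interior in $V_\Lambda$.*

(ii) *For every admissible spectrum $\Lambda$, the set $\mathcal F_\Lambda$ is a $|\Lambda|$-parameter model, closed under addition and under binomial subsampling.*

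*Consequently, $\Lambda\mapsto\mathcal F_\Lambda$ is a bijection between the admissible spectra of size $r$ and the maximal closed $r$-parameter models.*

**Proof.** We begin with (ii). Closure follows from (2), and Proposition 4 gives $V(\mathcal F_\Lambda)=V_\Lambda$. The Taylor coefficients of $\exp f(1-t)$ are continuous functions of $f\in V_\Lambda$, and $\mathcal F_\Lambda$ is the set where they are all non-negative. It is therefore a closed subset of $V_\Lambda$. Linear coordinates on $V_\Lambda$ thus satisfy (P1) with $|\Lambda|$ parameters. By Proposition 1, no smaller number is possible.

For (i), Propositions 1 and 2 give $V(\mathcal F)=V_\Lambda$ with $|\Lambda|\le r$, together with the assertion about the interior. Proposition 4 shows that $\Lambda$ is admissible. Since $\mathcal F\subset\mathcal F_\Lambda$, the model has at most $|\Lambda|$ parameters, so $|\Lambda|=r$. Any $V_{\Lambda'}$ of dimension $r$ that contains $\mathcal F$ equals $V(\mathcal F)$, which proves uniqueness.

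By (i) and (ii), every maximal model is some $\mathcal F_\Lambda$. Conversely, let $\Lambda$ be admissible of size $r$, and let $\mathcal F'\supset\mathcal F_\Lambda$ be a closed $r$-parameter model. Then $V(\mathcal F')=V_\Lambda$ by Proposition 1, so $\mathcal F'=\mathcal F_\Lambda$. □

*Remark.* Linear coordinates also satisfy (P2), and the values of the pgf at $|\Lambda|$ suitable points satisfy (P3). For closed models, the three ways of counting parameters therefore agree. The theorem identifies the maximal models, but it does not give their parameter domains in closed form.

Under (P1) and path-connectedness, much less than closure under all rates is needed. Path-connectedness holds, for example, when $\mathcal F$ is the whole family in (P1) and $\Theta$ is convex.

**Theorem 2.** *Let $\mathcal F$ be a path-connected model that satisfies* (P1) *with $r$ parameters and is closed under addition. Suppose that one of the following holds.*

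(i) *$\mathcal F$ is closed under $p$-thinning and $q$-thinning for some $p,q\in(0,1)$ with $\log p/\log q$ irrational.*

(ii) *$\mathcal F$ is closed under $p$-thinning for one $p\in(0,1)$, and its members have finite moments of all orders.*

*Then $\mathcal F\subset\mathcal F_\Lambda$ for an admissible spectrum with $|\Lambda|\le r$. In case* (ii) *the spectrum can be taken of type* (A).

**Proof.** By Proposition 3, $V=V(\mathcal F)$ has dimension at most $r$. In case (i), Propositions 2 and 4 complete the proof.

In case (ii), the elements of $V$ are $C^\infty$ on $[0,1)$, and $T_p$ is invertible on $V$. The functions whose derivatives at 0 all vanish form an invariant subspace. If it were non-zero, its complexification would contain an eigenfunction $f$, with $f(p^ku)=z^kf(u)$ and $z\ne0$. This is incompatible with $f(u)=O(u^M)$ for every $M$.

Hence, for some $M$, the map sending $f\in V$ to its Taylor polynomial of degree $M$ at 0 is injective. It commutes with $T_p$, which has distinct eigenvalues on the monomials. Its image is therefore spanned by monomials $u^j$ with $j\ge1$. The preimage $f_j$ of such a monomial satisfies $T_pf_j=p^jf_j$, so

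$$f_j(u)=\lim_{k\to\infty}p^{-jk}f_j(p^ku)=u^j.$$

Thus $V=V_\Lambda$ with $\Lambda$ polynomial, and Proposition 4 applies. □

Example 3 shows that the moment assumption in (ii) cannot be dropped. The theorem of Puig and Valero corresponds to $J=\{1,\ldots,r\}$ in the next corollary, which assumes nothing about continuity or the parameter domain.

**Corollary 1.** *Let $J\subset\mathbb N$ be finite. Let $\mathcal F$ be a closed model whose members have finite moments of order $\max J$ and are distinguished by the values of $\kappa_{(j)}$, $j\in J$. Then its pgfs are*

$$\Phi(t)=\exp\Big\{\sum_{j\in J}\frac{\kappa_{(j)}}{j!}(t-1)^j\Big\}.$$

**Proof.** Condition (P3) holds, so Theorem 1 applies. The map $Kf=((-1)^jf^{(j)}(0+))_{j\in J}$ is defined and linear on $V(\mathcal F)=V_\Lambda$, and it gives the factorial cumulants on $\mathcal F$. It is injective on a set with non-empty interior, and hence on $V_\Lambda$.

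Differentiating $KT_p=\operatorname{diag}(p^j)K$ at $p=1$ gives $KD=\operatorname{diag}(j)K$. The eigenvalues of $D$ on $V_\Lambda$ are therefore distinct elements of $J$. Thus $\log\Phi$ is a combination of the $(t-1)^j$, $j\in J$, and its coefficients are $\kappa_{(j)}/j!$ by definition. □

### 3.1. The models $\mathcal F_\Lambda$

The spectrum determines whether a model has all its moments, and whether it can be generated by infinitely divisible distributions. Recall that a count distribution with positive mass at 0 is infinitely divisible exactly when $\log\Phi(t)=\sum_{i\ge1}a_i(t^i-1)$ with all $a_i\ge0$ (Feller [6], Section XII.2).

**Proposition 5.** *Let $\Lambda$ be admissible.*

(i) *A model spanning $V_\Lambda$ has finite moments of all orders if and only if $\Lambda$ is of type* (A).

(ii) *$V_\Lambda$ is spanned by infinitely divisible log-pgfs if and only if either $\Lambda=\{1,\ldots,d\}$, or $\Lambda$ is of type* (B) *and contains every positive integer less than $\alpha$.*

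**Proof.** In type (A) the pgfs are entire. In type (B) some member has $Q_f\not\equiv0$, and Lemma 1 gives an infinite moment. This proves (i).

For necessity in (ii), choose an infinitely divisible member $f$ of degree $d$ in type (A), or with $Q_f\not\equiv0$ in type (B). In the first case $a_d>0$, and in the second infinitely many $a_i$ are positive. Let $1\le j\le d$ or $1\le j<\alpha$, respectively. Then

$$(-1)^jf^{(j)}(0+)=\sum_ia_i\,i(i-1)\cdots(i-j+1)>0.$$

The part $S$ in (3) contributes nothing to this derivative. Hence $u^j$ occurs in $P$, and $j\in\Lambda$.

For sufficiency, the functions $t^i-1$, $1\le i\le d$, settle the case $\Lambda=\{1,\ldots,d\}$. For type (B) with $\alpha<1$, the distributions constructed in Proposition 4 are already infinitely divisible.

If $\alpha\ge1$, then $[t^n]e_{\alpha,0}(1-t)=\Gamma(n-\alpha)/n!>0$ for $n>\alpha$. The space $V_\Lambda$ also contains $(1-u)^i-1$ for all integers $1\le i\le\alpha$. Adding large multiples of these to $e_{\alpha,0}$ gives $b\in V_\Lambda$ such that all non-constant coefficients of $b(1-t)$ are positive. The argument used for $\alpha<1$ now applies with this $b$. □

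In particular, a closed $r$-parameter model whose members are infinitely divisible and have all moments finite consists of $r$th-order Hermite distributions, whichever parameterization in Definition 2 is used. Without these two conditions there are other models.

**One parameter.** The admissible spectra are $\{\alpha\}$ with $0<\alpha\le1$. The maximal models are the Poisson model and the discrete stable models of Example 1.

**Two parameters.** A pair of non-real exponents violates (B). The admissible spectra are therefore the real pairs $\{\lambda_1,\lambda_2\}$ with $0<\lambda_1\le1$ and $\lambda_1\le\lambda_2$, except for $\{1,3\},\{1,4\},\ldots$. The pgfs are

$$\exp\{\theta_1(1-t)^{\lambda_1}+\theta_2(1-t)^{\lambda_2}\}\qquad\text{or}\qquad\exp\{(1-t)^{\lambda_1}(\theta_1+\theta_2\log(1-t))\},$$

according as $\lambda_1<\lambda_2$ or $\lambda_1=\lambda_2$. Non-real exponents first occur with three parameters, in the spectra $\{\alpha,\alpha+i\tau,\alpha-i\tau\}$ with $0<\alpha<1$ and $\tau>0$.

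**Finite moments of all orders.** For $r=1$ and $r=2$ the only spectra of type (A) are $\{1\}$ and $\{1,2\}$. For every $r\ge3$ there are infinitely many. For $r=3$ the maximal models have pgfs

$$\exp\{\theta_1(t-1)+\theta_2(t-1)^{d-1}+\theta_3(t-1)^d\},\qquad d=3,4,\ldots.$$

By (5), this is a pgf whenever $\theta_3>0$, $\theta_2>d\theta_3$ and $\theta_1$ is sufficiently large. For $d\ge4$ these are proper submodels of the $d$th-order Hermite model, in which the factorial cumulants of orders $2,\ldots,d-2$ vanish.

The two-parameter list has a consequence for discrete stability. Aldridge [1] calls $X$ discrete stable in the broad sense if, for each $n$, some thinning of a sum of $n$ independent copies of $X$ is distributed as $X$ plus an independent Poisson variable.

**Corollary 2.** *For every non-integer $\alpha>2$ and all sufficiently large $A$,*

$$\Phi(t)=\exp\{A(t-1)+\Gamma(-\alpha)(1-t)^\alpha\}\tag{7}$$

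*is a pgf. The distribution is discrete stable in the broad sense, with thinning rates $n^{-1/\alpha}$, and it is not infinitely divisible.*

**Proof.** Apply (5) to $\Lambda=\{1,\alpha\}$ and $f=e_{\alpha,0}\in U$. The resulting log-pgf $L$ satisfies

$$nL(n^{-1/\alpha}u)=L(u)-A(n^{1-1/\alpha}-1)u,$$

which is the stability property. Its second factorial cumulant is zero. For an infinitely divisible distribution this cumulant is $\sum_ii(i-1)a_i$, which vanishes only in the Poisson case. □

The distributions (7) also satisfy $L(pu)+L(qu)=L(u)-A(p+q-1)u$ whenever $p^\alpha+q^\alpha=1$. This is the stability relation in Definition 3.4 of Townes [17]. Theorem 1.7 of [1] and Theorem 3.1 of [17], in the versions cited, restrict the index to $(0,2]$. They therefore need an additional hypothesis that excludes (7), such as infinite divisibility. Lemma 4.1 of [1] derives that property by removing a Poisson component from a thinned copy of $X$, and such a component need not exist.
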